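# On the Doubling of Forecast Error in Reservoir Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamics that a recurrent network acquires in training decide how well it can forecast. In continuous-time Reservoir Computing (RC), least-squares training places the dominant eigenvalues of a linear reservoir on the imaginary axis. We ask what these undamped modes predict when the signal is not perfectly predictable. For every stationary input, we show that as the reservoir memory grows, the forecast error covariance converges to exactly twice that of the optimal linear predictor. We then turn to wide Gaussian reservoirs with one input and a vanishing ridge penalty. Their excess error is given by an explicit filter, and it stays positive at every gain below one, with the factor two returning at short lead times. Finally, we prove that nonlinear reservoirs with unrestricted least-squares readouts asymptotically sample the future given the past, and so incur twice the Bayes error.

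## I. Introduction

A reservoir computer is a fixed recurrent network whose readout is fitted to the input by least squares and then fed back to produce a forecast [1], [2]. Kaplan, Padoan and Bizyaeva [3] showed that, with infinite data, a trained continuous-time linear reservoir conserves the second moments of its state, so that its dominant modes neither grow nor decay. This suits a periodic input. The best forecast of a noisy or mixing signal, however, generally loses power with lead time, which undamped modes cannot do. In this work, we determine what the trained reservoir predicts for such signals, and at what cost.

We first consider general linear reservoirs and arbitrary stationary inputs. We show that the forecast splits asymptotically into the optimal prediction and a spurious signal with the same covariance as the unpredictable part of the future. The forecast error is therefore doubled, although the training error tends to zero. Next, we ask whether ridge regression, which damps the dominant modes, removes the excess. For the standard wide Gaussian reservoir it does not, and we compute the fraction that survives at each frequency. This fraction depends on the input only through a rescaling of the ridge parameter. Finally, we extend the doubling law to nonlinear reservoirs and readouts.

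Section II collects background on reservoirs and prediction theory. Section III proves the doubling law and shows that its memory condition is sharp. Section IV treats ridge regression, Section V treats nonlinear reservoirs, and Section VI discusses the scope of the results.

## II. Background

### A. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean and operator norms and $\dagger$ for the pseudoinverse. For random variables, $\|x\|^2=\mathbb E|x|^2$ and $\langle x,x'\rangle=\mathbb E[xx']$, and $x\otimes x'$ is the operator $v\mapsto\langle x',v\rangle x$. A hat denotes the Laplace transform. The positive constants $c,C$ may change between lines.

A process $u(t)\in\mathbb R^d$, $t\in\mathbb R$, is *stationary* if it is mean-square continuous and $\mathbb E[u(t)u(t')^\top]$ depends only on $t-t'$. Observables of measure-preserving flows are examples. In the ergodic case, expectations equal the infinite-time averages used in [3].

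Let $\mathcal H$ be the closed real span of the components of all $u(t)$, and let $\mathcal H_-$ be the closed span of those with $t\le0$. Time shifts form a unitary group $U_t=e^{tA}$ on $\mathcal H$, with $A$ skew-adjoint. A transfer function $F=F_\infty+\hat K$, with $F_\infty$ constant and $K$ integrable, acts by
$$F(A)x=F_\infty x+\int_0^\infty K(s)U_{-s}x\,ds .$$
The spectral theorem gives $\|F(A)x\|\le\sup_\omega|F(i\omega)|\,\|x\|$.

### B. Reservoir Computing

We use the model of [3] with unit time constant and input matrix $B\in\mathbb R^{n\times d}$:
$$\dot r=-r+f(Wr+\sigma)+Bu. \tag{1}$$
In the linear case without bias, $\dot r=J_0r+Bu$, where $J_0=-I+W$ is Hurwitz. The stationary response is
$$r(t)=\int_0^\infty e^{J_0s}Bu(t-s)\,ds .$$
With $C_{rr}=\mathbb E[rr^\top]$ and $C_{ur}=\mathbb E[ur^\top]$, training gives $W_{\rm out}=C_{ur}C_{rr}^\dagger$. The loop is closed at time $0$, and the forecast is
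$$y(t)=W_{\rm out}e^{J_Tt}r(0),\qquad J_T=J_0+BW_{\rm out}. \tag{2}$$
We also use (2) for $t<0$. The forecast error is $\mathcal E(t)=\|u(t)-y(t)\|^2$.

Since $\frac{d}{dt}\mathbb E[rr^\top]=0$ and $C_{ur}=W_{\rm out}C_{rr}$, we have the second-moment identity of [3, Lemma III.1]:
$$J_TC_{rr}+C_{rr}J_T^\top=0. \tag{3}$$
The state $r(0)$ lies in the dominant subspace $\operatorname{Im}C_{rr}$, so the other modes play no role in (2).

### C. Optimal Prediction

The Wiener–Kolmogorov predictor $u_*(t)$ is the componentwise projection of $u(t)$ onto $\mathcal H_-$. Its error covariance is
$$\Sigma(t,t')=\mathbb E[u(t)u(t')^\top]-\mathbb E[u_*(t)u_*(t')^\top],$$
and its error is $\mathcal E_*(t)=\operatorname{tr}\Sigma(t,t)$.

A scalar input with $\mathcal E_*\not\equiv0$ is *nondeterministic*. It has a Wold decomposition [4, Ch. XII]
$$u(t)=\int_{-\infty}^t h(t-s)\,d\xi(s)+u_\infty(t). \tag{4}$$
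Here $\xi$ has orthogonal increments of unit intensity, which are shifted by $U_t$ and are orthogonal to $u_\infty$. The space $\mathcal H_-$ is spanned by the increments on $(-\infty,0]$ together with all values of $u_\infty$. The function $\hat h$ is outer, so it has no zeros in the open right half-plane, and we take it positive on $(0,\infty)$. Moreover, $\mathcal E_*(t)=\int_0^th^2>0$ for $t>0$.

## III. Forecasts of Trained Linear Reservoirs

We first show that the trained reservoir, run backward, recovers the input history. We then use (3) to transfer this information to positive times.

We measure memory by the relative error with which a readout can imitate a leaky integrator of rate $z>0$:
$$\Delta(z)=\sqrt{2z}\,\max_{|v'|=1}\ \min_{v\in\mathbb R^n}\big\|v'^\top e^{-zs}-v^\top e^{J_0s}B\big\|_{L^2(0,\infty)} .$$

**Lemma III.1 (History matching).** *The process $y$ is stationary, $\|y(0)\|\le\|u(0)\|$, and*
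$$\Big\|\int_0^\infty e^{-zs}\big(y(-s)-u(-s)\big)ds\Big\|\le\frac{2\Delta(z)}{z}\|u(0)\|. \tag{5}$$

*Proof.* By (3), $e^{J_Tt}C_{rr}e^{J_T^\top t'}=e^{J_T(t-t')}C_{rr}$. Hence $\bar r(t)=e^{J_Tt}r(0)$ and $y$ are stationary. The norm bound holds because $y(0)$ is a projection of $u(0)$. The process $\bar r$ is a mean-square bounded solution of $\dot{\bar r}=J_0\bar r+By$ with $\bar r(0)=r(0)$, so
$$\int_0^\infty e^{J_0s}B\big(y(-s)-u(-s)\big)ds=0. \tag{6}$$

Restricting to the controllable subspace changes neither $y$ nor $\Delta$. We may therefore assume that the Gramian $G$, defined by $J_0G+GJ_0^\top=-BB^\top$, is invertible. Put
$$X(s)=(sI-J_0)^{-1}B,\qquad \Theta(s)=I-B^\top G^{-1}X(s).$$
The equation for $G$ gives
$$(s+z)G^{-1}=G^{-1}(sI-J_0)+(zI-J_0)^\top G^{-1}-G^{-1}BB^\top G^{-1}.$$
Multiplying by $X(z)^\top$ and $X(s)$ yields the classical all-pass identity [5]
$$\frac{I}{s+z}-X(z)^\top G^{-1}X(s)=\frac{\Theta(z)^\top\Theta(s)}{s+z}. \tag{7}$$
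Clearing the denominator and setting $s=-z=i\omega$ shows that $\Theta(i\omega)$ is unitary. The minimizer in the definition of $\Delta$ is $v=G^{-1}X(z)v'$, so (7) at $s=z$ gives $\Delta(z)=|\Theta(z)|$.

The filter (7) thus has gain at most $\Delta(z)/z$. Apply it to $y$ and to $u$, and subtract the outputs at time $0$. The terms containing $X(s)$ cancel by (6), leaving (5). ∎

**Lemma III.2 (Recovery of the past).** *Let $y_n$ be stationary processes with $\|y_n(0)\|\le\|u(0)\|$, for which the left side of (5) tends to zero for every $z>0$. Then $\|y_n(t)-u(t)\|\to0$ for every $t\le0$.*

*Proof.* Work in the space $L^2(e^{-s}ds\otimes\mathbb P)$ on $s\ge0$. Products of exponentials $e^{-zs}$ with random vectors span a dense subspace, so $y_n(-\cdot)\to u(-\cdot)$ weakly. The norms do not exceed that of the limit, so the convergence is strong.

By stationarity,
$$\|y_n(\tau)-y_n(0)\|^2=\int_0^1\|y_n(-s)-y_n(-s-\tau)\|^2ds .$$
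This converges to $\|u(\tau)-u(0)\|^2$ uniformly for $\tau\in[0,1]$. Also,
$$\|y_n(t)-u(t)\|\le\|y_n(\tau)-y_n(0)\|+\|y_n(t-\tau)-u(t-\tau)\|+\|u(\tau)-u(0)\|.$$
Average over $\tau\in[0,\tau_0]$, let $n\to\infty$, and then let $\tau_0\to0$. ∎

We now consider a sequence of reservoirs indexed by $n$.

**Assumption 1.** $\Delta_n(z)\to0$ for every $z>0$.

**Theorem III.3 (Doubling of the forecast error).** *Let Assumption 1 hold and let $u$ be any stationary input. Then, as $n\to\infty$:*

1. *$\mathbb E[y_n(t)y_n(t')^\top]\to\mathbb E[u(t)u(t')^\top]$ for all $t,t'$.*
2. *$y_n(t)\to u_*(t)$ weakly in $L^2$ for all $t\ge0$.*
3. *For all $t,t'\ge0$,*
$$\mathbb E\big[(u(t)-y_n(t))(u(t')-y_n(t'))^\top\big]\to2\,\Sigma(t,t'). \tag{8}$$
*In particular, $\mathcal E_n(t)\to2\mathcal E_*(t)$.*

*Proof.* By the two lemmas, $y_n(s)\to u(s)$ in $L^2$ for $s\le0$. Part 1 follows by shifting both times into the past.

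For $s\le0\le t$, part 1 gives
$$\mathbb E[y_n(t)u(s)^\top]=\mathbb E[y_n(t)y_n(s)^\top]+o(1)\to\mathbb E[u(t)u(s)^\top]=\mathbb E[u_*(t)u(s)^\top].$$
The components of $y_n(t)$ are bounded in norm and lie in $\mathcal H_-$, which proves part 2.

Consequently,
$$\mathbb E[y_n(t)u(t')^\top]=\mathbb E[y_n(t)u_*(t')^\top]\to\mathbb E[u_*(t)u_*(t')^\top].$$
Expanding the left side of (8) and using part 1 completes the proof. ∎

The spurious signal $y_n-u_*$ thus tends weakly to zero while its covariance tends to $\Sigma$. It follows that the average of $L$ forecasts, with the reservoir sizes sent to infinity one after another, has limiting error $(1+1/L)\mathcal E_*$.

Assumption 1 is mild. For $d=1$ and a controllable reservoir, $J_0+BB^\top G^{-1}=-GJ_0^\top G^{-1}$, and hence
$$\Theta(s)=\det(sI+J_0)/\det(sI-J_0). \tag{9}$$
The assumption then holds whenever the eigenvalues of $J_0$ satisfy $\sum_j|\Re\lambda_j|/(1+|\lambda_j|^2)\to\infty$. It suffices that the spectral radius of $W$ stays below some $g<1$. The following example shows that, for one input, the assumption is also necessary.

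*Example (Ornstein–Uhlenbeck input).* Let $\mathbb E[u(t)u(0)]=e^{-|t|}/2$, so that $2\mathcal E_*(t)=1-e^{-2t}$. Restrict again to the controllable subspace.

The function $F(s)=s+1-(s-1)\Theta(s)$ is a positive constant plus a linear combination of the entries of $X(s)$. With $s=i\omega$,
$$\mathbb E\big[r(0)\,F(A)u(0)\big]=\frac1{2\pi}\int\Big(\frac{X(-s)}{1-s}+\frac{\Theta(s)X(-s)}{1+s}\Big)d\omega=0 .$$
Indeed, both terms are $O(s^{-2})$, the first is analytic in the left half-plane, and the second is analytic in the right half-plane by (9). Thus $1-W_{\rm out}X$ is a multiple of $F$.

The function $\mathbb E[y(t)u(0)]=\frac12W_{\rm out}e^{J_Tt}X(1)$ therefore has Laplace transform
$$\frac{W_{\rm out}(X(1)-X(z))}{2(z-1)(1-W_{\rm out}X(z))}=\frac{F(z)-2}{2(z-1)F(z)}.$$
Since $\mathcal E(t)=1-\mathcal E(0)-2e^{-t}\mathbb E[y(t)u(0)]$, we obtain, for $p>0$,
$$\int_0^\infty e^{-pt}\mathcal E(t)\,dt=\frac{2}{p\,\big(p+2-p\,\Theta(p+1)\big)}-\frac{\mathcal E(0)}p .$$
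If $\mathcal E_n\to2\mathcal E_*$ pointwise, dominated convergence forces $\Theta_n(z)\to0$ for $z>1$. Vitali's theorem extends this to all $z>0$. So, for $d=1$, doubling for this one input is equivalent to Assumption 1.

For any number of inputs, the assumption holds for *Gaussian reservoirs of gain* $g\in(0,1)$. In these, all entries of $W$ and $B$ are independent centered Gaussians, with variances $g^2/n$ and $1/n$ respectively.

**Lemma III.4 (Gaussian reservoirs).** *The matrix $J_0$ is Hurwitz with probability tending to one. For $g<g_1<1$ and $z>0$, both*
$$\sup_{j,k\ge0}g_1^{-j-k}\big|(W^jB)^\top W^kB-g^{2k}\delta_{jk}I\big| \tag{10}$$
*and $\Delta_n(z)$ tend to zero in probability.*

*Proof.* Bai and Yin [6] show that $\limsup_n|W^k|\le(k+1)g^k$ almost surely for each $k$. Fix $g_2\in(g,g_1)$. By submultiplicativity, $|W^k|\le Cg_2^k$ for all $k$, with probability tending to one. This proves stability and reduces (10) to fixed $j,k$.

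We argue by induction. Let $\Pi$ project onto the columns of $B,\dots,W^{k-1}B$, so that $\Pi W^kB\to0$ by the induction hypothesis. Given $B,\dots,W^kB$, the matrix $W(I-\Pi)$ has the law of $\tilde W(I-\Pi)$, where $\tilde W$ is an independent copy of $W$. Hence $W^{k+1}B$ is asymptotically orthogonal to the earlier columns, and its Gram matrix tends to $g^{2k+2}I$.

By (10), $g^{-2k}(W^kB)^\top e^{J_0s}B\to e^{-s}s^kI/k!$ in $L^2(0,\infty)$. The functions $e^{-s}s^k$ span a dense subspace, so $\Delta_n(z)\to0$. ∎

The closest earlier results concern exact prediction or upper bounds. Saqib and Padoan [7] show that exact prediction by a linear reservoir requires a signal with a finite-dimensional linear realization. Bizyaeva, Castaños and Moreno [8] bound the forecast error in terms of the readout error and the Lipschitz constants of the trained system. Theorem III.3 gives the exact limit for every stationary signal, with no bound on the readout.

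In discrete time, linear reservoirs are related to autoregression in [9], and least-squares delay predictors are analyzed in [10]. The conservation law (3) is absent there. Lemma III.2 and part 1 of the theorem parallel Colbrook's convergence results for unitary truncations of Koopman operators [11]. The factors $2$ and $1+1/L$ are familiar from Leith's analysis of ensembles drawn at random from the correct forecast distribution [12]. Here they arise in a deterministic network trained to minimize squared error.

## IV. Wide Gaussian Reservoirs with Ridge Regression

In practice one uses $W_{\rm out}=C_{ur}(C_{rr}+\beta I)^{-1}$ with a small $\beta>0$. We now take a Gaussian reservoir and a scalar nondeterministic input, and let $n\to\infty$ before $\beta\to0$. Define
$$a=\sqrt{1-g^2},\qquad q=\frac{1-a}{1+a},\qquad \zeta(s)=\frac{s-a}{s+a}.$$
For $\theta>0$, put
$$\Lambda_k=\frac{\theta}{\theta+q^k},\qquad R_\theta(\omega)=\Big|\sum_{k\in\mathbb Z}(\Lambda_k-\Lambda_{k-1})\,\zeta(i\omega)^k\Big|^2. \tag{11}$$
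The differences $\Lambda_k-\Lambda_{k-1}$ form a probability distribution, so $0\le R_\theta\le1$. Also $R_{q\theta}=R_\theta$, and $R_\theta$ depends continuously on $\theta$ in the supremum norm. We will show that $R_\theta(\omega)$ is the fraction of the spurious power that survives at frequency $\omega$.

### A. Reduction to Laguerre Filters

Let $\ell_j(s)=\sqrt{2a}\,\zeta(s)^j/(s+a)$, $j\ge0$, be the Laplace transforms of the orthonormal Laguerre functions. Define the unitary operator $Z=\zeta(A)$ and the variables $x_j=\ell_j(A)u(0)$. Then
$$x_j=Z^jx_0,\qquad (I-Z)u(0)=\sqrt{2a}\,x_0. \tag{12}$$
The $x_j$ span a dense subspace of $\mathcal H_-$. Indeed, if $v$ is orthogonal to all of them, the Laplace transform of $\langle v,u(-s)\rangle$ vanishes to infinite order at $a$.

**Lemma IV.1 (Wide limit).** *Fix $\beta>0$ and $t\ge0$. As $n\to\infty$, the forecast converges in $\mathcal H$, in probability over the weights, to the ridge forecast $y_\beta(t)$ of the infinite chain*
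$$\dot r_0=-r_0+u,\qquad \dot r_j=-r_j+g\,r_{j-1}\quad(j\ge1).$$
*The training residual $e=u(0)-y_\beta(0)$ is*
$$e=\eta(\mathcal G+\eta I)^{-1}u(0),\qquad \mathcal G=\sum_{k\ge0}q^kx_k\otimes x_k,\qquad \eta=(1+a)\beta. \tag{13}$$
*Along any sequence $\beta\to0$, the maps $y_\beta:[0,\infty)\to\mathcal H$ are uniformly bounded and equicontinuous.*

*Proof.* For either reservoir, let $\kappa(s,s')=B^\top e^{J_0^\top s}e^{J_0s'}B$ and
$$\mathcal C=\sum_jr_j(0)\otimes r_j(0)=\iint\kappa(s,s')\,u(-s)\otimes u(-s')\,ds\,ds' .$$
The normal equations read $\beta W_{\rm out}=\mathbb E[e\,r(0)^\top]$. They give $e=\beta(\mathcal C+\beta I)^{-1}u(0)$ and
$$K(s):=W_{\rm out}e^{J_0s}B=\beta^{-1}\int_0^\infty\kappa(s',s)\langle e,u(-s')\rangle\,ds'.$$
Subtracting the closed-loop equation from the driven one shows that $\tilde y=u-y$ solves
$$\tilde y(t)=U_te+\int_0^tK(s)\,\tilde y(t-s)\,ds. \tag{14}$$
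By (10), the kernels $\kappa$ of the two reservoirs differ by $o(1)\,e^{-(1-g_1)(s+s')}$, uniformly and in probability. Hence $e$ converges and $K$ converges uniformly. Grönwall's inequality applied to (14) proves the first claim.

For the chain, $r_j(0)=g^j(I+A)^{-j-1}u(0)$. Since $(1+q)a=1-q$, we have
$$\sum_{j\ge0}\frac{g^{2j}}{((s+1)(s'+1))^{j+1}}=\frac1{(s+1)(s'+1)-g^2}=\frac1{1+a}\sum_{k\ge0}q^k\ell_k(s)\ell_k(s'),$$
uniformly for imaginary $s,s'$. By the spectral theorem, $\mathcal C=\mathcal G/(1+a)$, which gives (13).

Finally, let $P=C_{rr}+\beta I$ and $|v|_P^2=v^\top Pv$ on $\ell^2$. With ridge regression, (3) becomes
$$J_TP+PJ_T^\top=\beta(J_0+J_0^\top)\preceq0 .$$
Thus $e^{J_T^\top t}$ is a contraction in $|\cdot|_P$. Write $y_\beta(t)=v(t)^\top r(0)$ with $v(t)=e^{J_T^\top t}W_{\rm out}^\top$. Completing the square in the ridge objective gives, for every $v'$,
$$|v'-v(0)|_P^2\le\|u(0)-v'^\top r(0)\|^2+\beta|v'|^2 .$$
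Taking $v'=0$ shows that $\|y_\beta(t)\|\le\|u(0)\|$. If $B^\top v'=0$, then $J_T^\top v'=J_0^\top v'$, so
$$\|y_\beta(t+\tau)-y_\beta(t)\|\le2|v'-v(0)|_P+\tau|J_0^\top v'|_P .$$
The variables $r_j(0)$ with $j\ge1$ span a dense subspace of $\mathcal H_-$, since a constant Laplace transform of a bounded function is zero. A fixed $v'$ therefore makes the first term as small as we wish for all small $\beta$. Equicontinuity follows. ∎

The limiting kernel $\kappa$ is the known Bessel kernel of random linear networks; see, e.g., [13]. Its Laguerre expansion is a case of the Hille–Hardy formula.

### B. Connection to Orthogonal Polynomials

We next find the residual (13) for small $\beta$. Let $\xi_j$ be the output at time $0$ of the filter $\ell_j$ driven by $d\xi$ in (4). The variables $\xi_j=Z^j\xi_0$ are orthonormal, and $\xi_0$ spans $\mathcal H_-\ominus Z\mathcal H_-$. For any transfer function $F$ as in Section II-A, expanding $F\ell_0\hat h$ in the $\ell_j$ gives
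$$\sum_{j\ge0}\langle F(A)x_0,\xi_j\rangle\,\zeta(z)^j=F(z)\hat h(z),\qquad\Re z>0. \tag{15}$$
Put $D_j=\langle x_0,\xi_j\rangle$ for $j\ge0$ and $D_j=0$ for $j<0$. By (15), $D(\zeta)=\sum_jD_j\zeta^j$ has no zeros in the open unit disc, and $D_0=\hat h(a)>0$.

Gram–Schmidt orthogonalization of the $x_j$ gives an orthonormal basis $\varphi_j=p_j(Z)x_0$ of $\mathcal H_-$. The $p_j$ are real orthonormal polynomials on the unit circle. Write $p_j^*(\zeta)=\zeta^jp_j(1/\zeta)$ and $\varphi_j^*=p_j^*(Z)x_0$. Szegő's recursion [14, Sec. 1.5] states that
$$\rho_jp_{j+1}=\zeta p_j-\alpha_jp_j^*,\qquad \rho_jp_{j+1}^*=p_j^*-\alpha_j\zeta p_j, \tag{16}$$
with $\alpha_j\in(-1,1)$ and $\rho_j=(1-\alpha_j^2)^{1/2}$. Moreover, the component of $x_0$ orthogonal to $x_1,\dots,x_j$ is $\|x_0\|\rho_0\cdots\rho_{j-1}\varphi_j^*$. This component converges to $D_0\xi_0\neq0$, so
$$\varphi_j^*\to\xi_0,\qquad\alpha_j\to0,\qquad\|Z\varphi_j-\varphi_{j+1}\|\to0. \tag{17}$$

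**Lemma IV.2 (Orthogonal coordinates).** *Let $u_j=\langle u(0),\varphi_j\rangle$ and $\mathcal G_{ij}=\langle\mathcal G\varphi_i,\varphi_j\rangle$. Then:*

1. *$u_j>0$, $u_{j+1}/u_j\to1$, and $(I-Z)\sum_{j\ge N}u_j\varphi_j=u_N(\varphi_N+\varphi_N^*)$.*
2. *$|\mathcal G_{ij}|\le Cq^{\max(i,j)}$. For fixed $i,j\in\mathbb Z$, as $N\to\infty$,*
$$q^{-N}\mathcal G_{N+i,N+j}\to\Gamma_{ij}:=\sum_{k\in\mathbb Z}q^kD_{k-i}D_{k-j}.$$
3. *$\mathcal G\succeq c\operatorname{diag}(q^j)$ in the basis $\varphi_j$.*

*Proof.* 1) By (12), the variable $(aI+A)\varphi_j=\sqrt{2a}\,p_j(Z)u(0)$ equals $\sqrt{2a}\,p_j(1)u(0)$ plus a combination of $x_0,\dots,x_{j-1}$. Pairing with $\varphi_j$ and using that $A$ is skew-adjoint gives $u_j=\sqrt{a/2}/p_j(1)$. Hence $u_0>0$, and (16) gives $u_{j+1}/u_j=\rho_j/(1-\alpha_j)\to1$.

Adding the two recursions (16) now yields
$$u_{j+1}(\varphi_{j+1}+\varphi_{j+1}^*)=u_j(\varphi_j+\varphi_j^*)-u_j(I-Z)\varphi_j .$$
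The claimed identity is (12) when $N=0$, and it follows for all $N$ by induction.

2) We have $\mathcal G_{ij}=\sum_kq^k\langle x_k,\varphi_i\rangle\langle x_k,\varphi_j\rangle$. The factor $\langle x_k,\varphi_j\rangle$ is bounded by $\|x_0\|$ and vanishes for $k<j$. Because $\langle x_0,Z^mx_0\rangle$ is even in $m$,
$$\langle x_{j+m},\varphi_j\rangle=\langle x_0,Z^m\varphi_j^*\rangle\to D_m\qquad(j\to\infty,\ m\ge0).$$
The bound follows, and so does the limit by dominated convergence.

3) By (15), $p_j^*D$ has Hardy norm at most one. So the $p_j^*$ are uniformly bounded on $|\zeta|=q^{1/4}$, and their $m$th coefficients are at most $Cq^{-m/4}$ in modulus. For $v\in\mathcal H_-$ this gives
$$q^{j/2}|\langle v,\varphi_j\rangle|\le C\sum_{m=0}^jq^{m/4}\,q^{(j-m)/2}|\langle v,x_{j-m}\rangle| .$$
Young's convolution inequality yields $\sum_jq^j\langle v,\varphi_j\rangle^2\le C\langle v,\mathcal Gv\rangle$. ∎

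The matrix $\Gamma$ depends on the whole input spectrum. The next lemma solves the limiting regression problem and shows that this dependence enters only through a phase.

**Lemma IV.3 (Limiting normal equations).** *For each $\theta>0$ there is a real sequence $(\chi_j)_{j\in\mathbb Z}$ with $|\chi_j-\mathbf 1_{j\ge0}|\le Cq^{3|j|/4}$ such that*
$$\sum_i\Gamma_{ji}\chi_i=\theta D_0^2(1-\chi_j),\qquad \Big|\sum_j(\chi_j-\chi_{j-1})\zeta(i\omega)^j\Big|^2=R_\theta(\omega). \tag{18}$$

*Proof.* Define
$$b(\zeta)=\prod_{m\ge1}\frac{D(q^m\zeta)}{D(q^m/\zeta)} .$$
This function is analytic for $q<|\zeta|<1/q$ and has real coefficients. It has modulus one on the unit circle, and $b(1)=1$. Shifting the product gives
$$D(1/\zeta)\,D(q\zeta)\,b(q\zeta)=D_0^2\,b(\zeta),\qquad1<|\zeta|<1/q. \tag{19}$$

Let $\chi$ be the convolution of the coefficients of $b$ with $(\Lambda_k)$. Its generating function is $b(\zeta)\Lambda(\zeta)$ on $q<|\zeta|<1$, where $\Lambda(\zeta)=\sum_k\Lambda_k\zeta^k$. Since $b(1)=1$ and $\theta(1-\Lambda_k)=q^k\Lambda_k$, the sequence $\theta(1-\chi_j)$ has generating function $b(\zeta)\Lambda(q\zeta)$ on $1<|\zeta|<1/q$. Cauchy's estimates on these two annuli give the stated decay.

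On $1<|\zeta|<1/q$, the generating function of $\Gamma\chi$ is $D(1/\zeta)D(q\zeta)b(q\zeta)\Lambda(q\zeta)$, with all sums absolutely convergent. The first identity in (18) now follows from (19). The second holds because $|b|=1$ on the unit circle. ∎

We write $\theta(\beta)=(1+a)\beta/\hat h(a)^2$, and let $N=N(\beta)$ be the integer with $q<q^{-N}\theta(\beta)\le1$.

**Lemma IV.4 (Training residual).** *Let $\beta\to0$ along a sequence on which $q^{-N}\theta(\beta)\to\theta$. Then, in norm,*
$$\varepsilon:=\frac{(I-Z)e}{u_N}=\xi_0+\sum_{j\ge-N}(\chi_j-\chi_{j-1})\,\varphi_{N+j}+o(1). \tag{20}$$

*Proof.* For $j\ge-N$, let $\nu_j=u_{N+j}/u_N$. By Lemma IV.2, $\nu_j\to1$ for each $j$, and $\nu_j\le Cq^{-|j|/4}$ uniformly in $N$. Define
$$\tilde\chi_j=\chi_j+(\nu_j-1)\mathbf 1_{j\ge0},\qquad\tilde e=u_N\sum_{j\ge-N}\tilde\chi_j\varphi_{N+j}.$$
For all $j\ge-N$ we have $|\tilde\chi_j|\le Cq^{-3j/4}$ and $|\nu_j-\tilde\chi_j|\le Cq^{j/4}$.

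By (13), $(e-\tilde e)/u_N=(I+\mathcal G/\eta)^{-1}w$, where the coordinate of $w$ along $\varphi_{N+j}$ is
$$w_j=\nu_j-\tilde\chi_j-\eta^{-1}\sum_{i\ge-N}\mathcal G_{N+j,N+i}\,\tilde\chi_i .$$
Now $q^{-N}\eta\to\theta D_0^2$ and $\sum_{i\in\mathbb Z}q^{\max(i,j)-3i/4}\le Cq^{j/4}$. Hence $|w_j|\le Cq^{j/4}$. By dominated convergence and (18), $w_j\to0$ for each $j$. Part 3 of Lemma IV.2 then gives
$$\frac{\|e-\tilde e\|^2}{u_N^2}\le\big\langle w,(I+\mathcal G/\eta)^{-1}w\big\rangle\le\sum_j\frac{w_j^2}{1+cq^j}\to0,$$
because $q^{j/2}/(1+cq^j)$ is summable over $\mathbb Z$.

Finally, part 1 of Lemma IV.2 gives
$$\frac{(I-Z)\tilde e}{u_N}=\varphi_N^*+\varphi_N+\sum_{j\ge-N}(\chi_j-\mathbf 1_{j\ge0})(I-Z)\varphi_{N+j}.$$
The coefficients are absolutely summable, so (20) follows from (17). ∎

In (20), the term $\xi_0$ is the recent innovation. The sum consists of old input near the $N$th Laguerre filter, where the ridge penalty cuts off the memory. This old input is the source of the spurious signal.

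### C. Excess Forecast Error

**Theorem IV.5 (Forecast error under ridge regression).** *Let $0<g<1$, and let $u$ be any scalar nondeterministic stationary input. For $t\ge0$, the forecast error of the Gaussian reservoir converges in probability, as $n\to\infty$, to a deterministic limit $\mathcal E_\beta(t)$. As $\beta\to0$,*
$$\mathcal E_\beta(t)=\mathcal E_*(t)+\frac1{2\pi}\int_{\mathbb R}R_{\theta(\beta)}(\omega)\,\Big|\int_0^th(s)e^{-i\omega s}ds\Big|^2d\omega+o(1). \tag{21}$$

*Proof.* The first claim follows from Lemma IV.1. By the periodicity and continuity of $R_\theta$, it suffices to prove (21) along sequences as in Lemma IV.4.

By (20), $\varepsilon\to\xi_0$ weakly. By (17), (18) and (20), each moment $\langle Z^m\varepsilon,\varepsilon\rangle$ converges to the $m$th moment of the measure
$$\big(1+R_\theta(\omega)\big)\frac{2a}{a^2+\omega^2}\,\frac{d\omega}{2\pi}, \tag{22}$$
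carried to the unit circle by $\zeta(i\omega)$. Hence the spectral measures of $\varepsilon$ for $Z$ converge weakly to (22).

Since $e=(1-\hat K)(A)u(0)$, identities (12) and (15) give, for $z>0$,
$$\frac{\sqrt{2a}}{u_N}\big(1-\hat K(z)\big)\hat h(z)=\sum_{j\ge0}\langle\varepsilon,\xi_j\rangle\zeta(z)^j\to1 .$$
The Laplace transform of (14), together with $e=u_N(aI+A)\varepsilon/(2a)$, now yields
$$\int_0^\infty e^{-zt}\tilde y(t)\,dt=\frac{(zI-A)^{-1}e}{1-\hat K(z)}=(1+o(1))\frac{\hat h(z)}{\sqrt{2a}}\,(aI+A)(zI-A)^{-1}\varepsilon .$$
The function $(a+i\omega)/(z-i\omega)$ extends continuously to the whole circle. So (22) implies, for $z,z'>0$,
$$\iint e^{-zt-z't'}\langle\tilde y(t),\tilde y(t')\rangle\,dt\,dt'\to\frac{\hat h(z)\hat h(z')}{2\pi}\int\frac{1+R_\theta(\omega)}{(z-i\omega)(z'+i\omega)}\,d\omega .$$

Put $H_t(\omega)=\int_0^th(s)e^{i\omega(t-s)}ds$. The right side above is the double Laplace transform of the bounded continuous function
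$$\frac1{2\pi}\int(1+R_\theta)\,H_t\overline{H_{t'}}\,d\omega. \tag{23}$$
By Lemma IV.1, the functions $\langle\tilde y(t),\tilde y(t')\rangle$ are uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem and uniqueness of Laplace transforms show that they converge to (23) locally uniformly. Setting $t=t'$ and using $\frac1{2\pi}\int|H_t|^2=\mathcal E_*(t)$ gives (21). ∎

**Corollary IV.6 (Persistence of the excess).** *Under the hypotheses of Theorem IV.5, for every $t>0$,*
$$1<\liminf_{\beta\to0}\frac{\mathcal E_\beta(t)}{\mathcal E_*(t)}\le\limsup_{\beta\to0}\frac{\mathcal E_\beta(t)}{\mathcal E_*(t)}<2,\qquad \liminf_{\beta\to0}\frac{\mathcal E_\beta(t)}{\mathcal E_*(t)}\ge2-(1+a)t .$$
*Moreover, for $\omega\neq0$ and uniformly in $\theta$,*
$$\lim_{g\to1}R_\theta(\omega)=\Big(\frac{\pi/\omega}{\sinh(\pi/\omega)}\Big)^2. \tag{24}$$

*Proof.* The series in (11) is analytic near the unit circle and has positive coefficients summing to one. Hence $0<R_\theta<1$ almost everywhere. Compactness of $\theta\in[q,1]$ gives the strict inequalities.

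Let $Y,Y'$ be independent integer variables with distribution function $\Lambda_k$. Orthonormality of the $\ell_j$ gives $\frac1{2\pi}\int(1-\Re\,\zeta(i\omega)^m)\,d\omega=a|m|$. Therefore
$$\frac1{2\pi}\int(1-R_\theta)\,d\omega=a\,\mathbb E|Y-Y'|=2a\sum_k\Lambda_k(1-\Lambda_k)\le\frac{2a}{1-q}=1+a,$$
where we used $\Lambda_k-\Lambda_{k-1}=(1-q)\Lambda_k(1-\Lambda_{k-1})$. Since $|H_t|^2\le t\,\mathcal E_*(t)$, the lower bound follows.

For (24), write $Y=\lceil(Y_0-\log\theta)/\log(1/q)\rceil$, where $Y_0$ is standard logistic with characteristic function $\pi x/\sinh(\pi x)$. We have $\zeta(i\omega)=e^{i\vartheta}$ with $\vartheta=2\arctan(a/\omega)$. As $g\to1$, $\vartheta\to0$ and $\vartheta/\log(1/q)\to1/\omega$. Thus $R_\theta=|\mathbb Ee^{i\vartheta Y}|^2$ has the stated limit. ∎

At a lead time of one tenth of the neuron time constant, the limiting error is thus at least $1.8$ times the optimum, whatever the gain and the input. Formula (24) also indicates a remedy. Speeding up the reservoir by a factor $\gamma$ replaces $\omega$ by $\omega/\gamma$ in $R_\theta$. The excess therefore vanishes if $\beta\to0$, $g\to1$ and $\gamma\to\infty$, in that order.

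## V. Forecasts of Nonlinear Reservoirs

We now return to (1), with $f$ 1-Lipschitz and $|W|<1$. Each bounded measurable history $v$ on $(-\infty,0]$ has a unique bounded response, whose value at time $0$ we denote by $\Phi(v)$. The linear reservoirs of Section III are also allowed. Let $u$ be strictly stationary, with continuous paths and $|u|\le M$.

As in [8], the readout need not be linear. The least-squares optimum over all Borel functions is $\psi(x)=\mathbb E[u(0)\mid r(0)=x]$, and we fix a version with $|\psi|\le M$. The closed loop is
$$\dot{\bar r}=V(\bar r):=-\bar r+f(W\bar r+\sigma)+B\psi(\bar r),\qquad y=\psi(\bar r). \tag{25}$$
The counterpart of (3) is that (25) preserves the entire law of the state. This rests on the idea of Markovian projection [15], which is applied to deterministic dynamics in [16].

**Lemma V.1 (Preservation of the state law).** *On an extension of the probability space, (25) has a bounded, strictly stationary solution with $\bar r(0)=r(0)$ that is conditionally independent of $u$ given $r(0)$.*

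*Proof.* The law $\mu$ of $r(0)$ has compact support. For smooth $\phi$,
$$0=\tfrac d{dt}\mathbb E\,\phi(r(t))=\int\nabla\phi\cdot V\,d\mu,$$
so $\mu$ is a stationary solution of the continuity equation for $V\in L^2(\mu)$. The superposition principle [17, Thm. 8.2.1] then provides a random absolutely continuous solution of (25) on $[-2T,2T]$ whose law at every time is $\mu$.

Shift this solution by an independent time uniform on $[-T,T]$, and let $T\to\infty$. The paths are uniformly bounded and Lipschitz, so their laws have a limit point. It is shift-invariant and has marginals $\mu$. For bounded continuous $\tilde V$, the bound
$$\mathbb E\Big|\bar r(t)-\bar r(s)-\int_s^t\tilde V(\bar r)\Big|\le|t-s|\int|V-\tilde V|\,d\mu$$
passes to the limit. Letting $\tilde V\to V$ in $L^1(\mu)$ shows that the limiting paths solve (25). Finally, draw $\bar r$ from this law conditioned on $\bar r(0)=r(0)$, independently of $u$ given $r(0)$. ∎

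If $\psi$ is locally Lipschitz, $\bar r$ is simply the unique solution of (25), and no extra randomness is involved. Otherwise, we define the forecast by any solution with the properties in the lemma. We use the following form of the separation property of [2].

**Assumption 2.** If $v_n,v_n'$ are histories bounded by $M$ with $\Phi_n(v_n)=\Phi_n(v_n')$, then $\int_0^\infty e^{-zs}(v_n-v_n')(-s)\,ds\to0$ for every $z>0$.

**Theorem V.2 (Conditional sampling).** *Suppose the reservoirs satisfy Assumption 2, or are linear and satisfy Assumption 1. The process equal to $u(t)$ for $t\le0$ and to $y_n(t)$ for $t>0$ converges to $u$ in finite-dimensional distributions. Moreover, for $t\ge0$,*
$$\|u(t)-y_n(t)\|^2\to2\,\big\|u(t)-\mathbb E[u(t)\mid u(s),\,s\le0]\big\|^2. \tag{26}$$

*Proof.* The process $y_n$ is strictly stationary, and $\|y_n(0)\|\le\|u(0)\|$. It is mean-square continuous, since $\psi$ can be approximated in $L^2(\mu)$ by continuous functions. As $\bar r$ is the bounded response to $y_n$, we have $\Phi_n(y_n)=\Phi_n(u)$ almost surely.

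The hypothesis of Lemma III.2 now follows from Assumption 2 and bounded convergence. In the linear case it follows from (6) and (7), as before. Hence $y_n(s)\to u(s)$ in $L^2$ for $s\le0$.

Fix finitely many times $s_i\le0\le t_j\le T$. The vector $(u(s_i),y_n(t_j))$ differs by $o(1)$ in $L^2$ from $(y_n(s_i),y_n(t_j))$. The latter has the law of $(y_n(s_i-T),y_n(t_j-T))$, which converges to a vector with the law of $(u(s_i),u(t_j))$. This proves the first claim.

It follows that $\mathbb E[y_n(t)\phi]\to\mathbb E[u(t)\phi]$ for bounded continuous functions $\phi$ of finitely many past inputs. By density, this holds for every square-integrable function of the past. Let $m$ be the conditional expectation in (26). Conditional independence gives
$$\mathbb E[y_n(t)^\top u(t)]=\mathbb E[y_n(t)^\top m]\to\|m\|^2 .$$
Since $\|y_n(t)\|\to\|u(t)\|$, the error tends to $2\|u(t)\|^2-2\|m\|^2$, which is (26). ∎

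When the observed past determines the future, the limit in (26) is zero. The theorem then proves convergence of the forecasts without any uniform Lipschitz bound on the readouts.

*Example (diagonal tanh reservoirs).* Let the $n$th reservoir consist of the first $n$ neurons of a sequence
$$\dot r_j=-r_j+\tanh(w_jr_j+\sigma_j)+B_ju,\qquad|w_j|<1 .$$
Suppose the parameters $(w_j,\sigma_j,B_j)$ are dense near the origin. This holds almost surely for independent draws from a density that is positive there. We verify Assumption 2.

Let $(v,v')$ be a weak-* limit point of $(v_n,v_n')$. A neuron's response is jointly continuous in its parameters and its history, by the Arzelà–Ascoli theorem and uniqueness of bounded solutions. So $v$ and $v'$ produce equal responses for all parameters near the origin. The response for $(w,0,\epsilon B')$ is
$$\epsilon\int_0^\infty e^{-(1-w)s}B'v(-s)\,ds+O(\epsilon^3).$$
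The two histories therefore have equal Laplace transforms on an interval, so $v=v'$, as required.

## VI. Discussion

We determined the forecast produced by the undamped dominant modes of a trained reservoir. Because training conserves second moments, a large linear reservoir replaces the unpredictable part of the future by a signal of equal covariance, and its error doubles. In wide Gaussian reservoirs, a small ridge penalty removes only part of this signal, leaving the fraction (11). With an unrestricted readout the whole state law is conserved, and the forecast behaves as a conditional sample.

All results take the infinite-data limit first and assume continuous-time observations. The ridge formula is proved for one input channel, and the nonlinear theorem does not cover a nonlinear reservoir with a linear readout. These cases, and the size of the excess for finite sampled data, remain open.
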